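# A Short Analysis of Smooth Boosting and Learning with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Servedio's theorem that `SmoothBoost` builds a large margin hypothesis from smooth distributions in fewer than $2/(\kappa\gamma^2\sqrt{1-\gamma})$ stages. The algorithm and its parameters are unchanged, and the bound improves slightly, to $(2-\gamma-\gamma^2)/(\kappa\gamma^2)$. The proof consists of one telescoping sum and Bernoulli's inequality. It needs no pairing argument, second-order estimate, regret bound or projection. We then derive Servedio's theorem on learning linear threshold functions with malicious noise, for all $2\le p\le\infty$ and at the original noise rate.

## 1 Introduction

A boosting algorithm concentrates on the examples it finds hardest, and in a corrupted sample these may be exactly the ones an adversary has planted. Servedio [13] addressed this problem with `SmoothBoost`, which never gives any one example much weight, and used it to learn linear threshold functions in the presence of malicious noise. The algorithm has since served as a basis for quantum boosting [7] and replicable boosting [11].

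The central result of [13] is that `SmoothBoost` halts quickly. Its proof rests on an estimate (Lemma 3 there) which takes up the appendix of that paper. Izdebski and de Wolf [7], who import this estimate, identify it as the hard part of the analysis. In this paper we prove a stronger estimate in a few lines. No result of [13] is assumed.

### 1.1 Smooth Boosting through Uncapped Weights

`SmoothBoost` can be viewed as keeping an ordinary exponential weight $w$ for each example and showing the weak learner the capped weight $\min(1,w)$. Without the cap, the analysis would be the familiar one for multiplicative weights: a step from $w$ to $w'$ makes progress $w-w'$, and since $w$ starts at 1 and stays positive, the total progress on any example is less than 1.

With the cap, the progress which the weak learner guarantees is measured by $(w-w')\min(1,1/w)$ instead. The new factor is nonincreasing in $w$, so this quantity is at most $\int_{w'}^{w}\min(1,1/s)\,ds$, whether the weight moves down or up. The integrals telescope, and the total is again less than 1. Section 2 gives the complete proof and compares it with earlier ones.

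### 1.2 Consequences for Learning and for Faster Boosting

In Section 3 we derive the learning theorem of [13] (Theorem 6 there). This part follows Servedio's outline, with a textbook Rademacher margin bound in place of his fat-shattering bounds. In Section 4 we show that the argument of Section 2 also yields the logarithmic stage bound usually proved with Bregman projections.

## 2 Smooth Boosting

In this section we recall the algorithm and prove all of its guarantees.

### 2.1 Preliminaries

Let $S=\langle x^1,y_1\rangle,\dots,\langle x^m,y_m\rangle$ be a sample with labels in $\{-1,1\}$. For $M:\{1,\dots,m\}\to[0,1]$ put $|M|=\sum_j M(j)$. For a distribution $\mathcal D$ on the indices put $L_\infty(\mathcal D)=\max_j\mathcal D(j)$.

A hypothesis $h$ with values in $[-1,1]$ has *advantage at least $\gamma$* under $\mathcal D$ if $\frac12\sum_j\mathcal D(j)|h(x^j)-y_j|\le\frac12-\gamma$. Because $|h(x^j)-y_j|=1-y_jh(x^j)$, this is equivalent to

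$$\sum_{j=1}^m\mathcal D(j)\,y_jh(x^j)\ge2\gamma. \tag{1}$$

### 2.2 The Algorithm

Figure 1 gives `SmoothBoost` in terms of uncapped weights.

> **Input:** a sample $S$, a weak learner, and parameters $0<\kappa<1$, $\;0<\gamma<\frac12$, $\;0\le\theta\le\gamma$.
>
> Start with $w_1(j)=1$ for all $j$. For $t=1,2,\dots$:
>
> 1. Put $M_t(j)=\min(1,w_t(j))$ for all $j$.
> 2. If $|M_t|<\kappa m$, put $T=t-1$ and return $\operatorname{sign}(f)$, where $f=\frac1T\sum_{i=1}^Th_i$.
> 3. Obtain $h_t$ from the weak learner on the distribution $\mathcal D_t=M_t/|M_t|$.
> 4. Put $w_{t+1}(j)=w_t(j)\,(1-\gamma)^{(y_jh_t(x^j)-\theta)/2}$ for all $j$.

**Fig. 1.** Servedio's `SmoothBoost`.

The presentation in [13] stores $N_t(j)=\sum_{i\le t}(y_jh_i(x^j)-\theta)$ instead. Since $w_{t+1}(j)=(1-\gamma)^{N_t(j)/2}$ exceeds 1 exactly when $N_t(j)<0$, the two presentations have identical measures, stopping times and outputs.

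### 2.3 Proof of Correctness

The following statement contains Lemma 1 and Theorems 1 and 2 of [13].

**Theorem 1.** `SmoothBoost` *has the following properties.*

*(a) Every $\mathcal D_t$ satisfies $L_\infty(\mathcal D_t)\le\frac1{\kappa m}$.*

*(b) On termination, fewer than $\kappa m$ indices $j$ have $y_jf(x^j)\le\theta$.*

*(c) If $\theta=\frac{\gamma}{2+\gamma}$ and every $h_t$ has advantage at least $\gamma$ under $\mathcal D_t$, then the algorithm terminates, and*

$$T<\frac{2-\gamma-\gamma^2}{\kappa\gamma^2}<\frac{2}{\kappa\gamma^2\sqrt{1-\gamma}}.$$

Part (a) holds because $M_t(j)\le1$ and $|M_t|\ge\kappa m$ in step 3. For (b), each index with $y_jf(x^j)\le\theta$ has $w_{T+1}(j)\ge1$, so it contributes 1 to $|M_{T+1}|<\kappa m$. Part (c) comes from two inequalities about real numbers.

**Lemma 1.** *If $w_1=1$ and $w_2,\dots,w_{T+1}>0$, then $\displaystyle\sum_{t=1}^T\min(1,w_t)\Big(1-\frac{w_{t+1}}{w_t}\Big)<1$.*

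**Lemma 2.** *If $\theta=\frac\gamma{2+\gamma}$ and $a\in[-1,1]$, then $\displaystyle 1-(1-\gamma)^{(a-\theta)/2}\ge\frac{\gamma(a-\gamma)}{2-\gamma-\gamma^2}$.*

Indeed, suppose that $T$ stages have been completed. Apply Lemma 1 to each example, then Lemma 2, and then (1) together with $|M_t|\ge\kappa m$:

$$
\begin{aligned}
m&>\sum_{t=1}^T\sum_{j=1}^mM_t(j)\Big(1-\frac{w_{t+1}(j)}{w_t(j)}\Big)\\
&\ge\frac{\gamma}{2-\gamma-\gamma^2}\sum_{t=1}^T\sum_{j=1}^mM_t(j)\big(y_jh_t(x^j)-\gamma\big)
\;\ge\;\frac{\gamma^2\kappa mT}{2-\gamma-\gamma^2}.
\end{aligned}
$$

This gives (c), and it remains to prove the lemmas.

**Proof of Lemma 1:** The function $g(s)=\min(1,1/s)$ is nonincreasing, so for all $u,v>0$, in either order,

$$\min(1,u)\Big(1-\frac vu\Big)=g(u)(u-v)\le\int_v^ug(s)\,ds. \tag{2}$$

The sum is therefore at most $\int_{w_{T+1}}^1g<\int_0^1g=1$. □

**Proof of Lemma 2:** Bernoulli's inequality says that $(1-\gamma)^b\le1-\gamma b$ for $b\in[0,1]$. Since $\frac{a-\theta}2=\frac{1+a}2+\frac1{2+\gamma}-1$, it gives

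$$(1-\gamma)^{(a-\theta)/2}\le\frac{\big(1-\frac{\gamma(1+a)}2\big)\big(1-\frac\gamma{2+\gamma}\big)}{1-\gamma}=\frac{2-\gamma-\gamma a}{2-\gamma-\gamma^2}.$$

Subtract both sides from 1. □

### 2.4 Comparison with Other Analyses

Servedio's proof, whose starting point is Impagliazzo's hard-core set construction [6], follows the path $t\mapsto N_t(j)$. It interpolates the path, cuts it into segments, and matches rising segments with falling ones. Matched pairs are bounded by a combination of two estimates, and unmatched segments by an integral. Inequality (2) holds in both directions, so the cancellation which the matching arranges takes place automatically.

The closest earlier arguments, and the simplest we know, use potential functions. Kalai and Kanade [8] analyze the capped weights introduced in Domingo and Watanabe's `MadaBoost` [4] with the potential $\phi(z)$ equal to $1-z$ for $z\le0$ and $e^{-z}$ for $z>0$. Diakonikolas et al. [3] use an integral of the weight function for a relative of `SmoothBoost`, and point out that their potential adapts to other smooth boosters. Our integral is the potential of [8] in a different variable, since $\int_0^{w}g=\phi(-\ln w)$. We claim no novelty for the potential, nor for the use of Bernoulli's inequality, which follows Freund and Schapire [5].

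What we add is the choice of variable, which removes the main estimate from such proofs. As a function of the margin $z$ the potential is *convex*. Its tangent line overstates the progress of a step, so a remainder must be bounded. For `SmoothBoost` the uniform bound $\phi''\le1$ is not enough: it loses order $\gamma^2m$ per stage, against a gain that may be only of order $\gamma^2\kappa m$. One must bound the remainder by a multiple of the current weight, including on steps that cross the cap, and then balance it against the gain. As a function of $w$ the same potential is *concave*, and (2) is its tangent line inequality. There is no remainder to bound.

Another route, due to Kale [9] and to Barak, Hardt and Kale [1], combines multiplicative updates with Bregman projections and proves a regret bound using relative entropy. It concerns a different algorithm, which needs fewer stages. We return to it in Section 4.

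## 3 Learning Linear Threshold Functions with Malicious Noise

We now derive the learning theorem of [13] from Theorem 1.

### 3.1 Geometric Preliminaries

Fix $2\le p\le\infty$ and let $\frac1p+\frac1q=1$. Let $B_p(R)$ be the set of $x\in\mathbb R^n$ with $\|x\|_p\le R$. Throughout, $\sigma_1,\dots,\sigma_m$ are independent uniform signs. The following estimate is standard, and a random sign argument of this kind also underlies the fat-shattering bound of [14].

**Lemma 3.** *If $x^1,\dots,x^m\in B_p(1)$, then $\mathbb E\big\|\sum_j\sigma_jx^j\big\|_p\le\sqrt{2m\ln(2n)}$.*

**Proof.** Put $s_i=(\sum_j(x^j_i)^2)^{1/2}$. The triangle inequality for the $(p/2)$-norm gives $\|s\|_p^2\le\sum_j\|x^j\|_p^2\le m$. Write the $i$th coordinate of $\sum_j\sigma_jx^j$ as $s_iZ_i$, with $Z_i=0$ if $s_i=0$. Then $\|\sum_j\sigma_jx^j\|_p\le\sqrt m\,\max_i|Z_i|$.

From $\cosh b\le e^{b^2/2}$ we get $\mathbb Ee^{\pm\lambda Z_i}\le e^{\lambda^2/2}$. By Jensen's inequality, $\exp(\lambda\,\mathbb E\max_i|Z_i|)\le2ne^{\lambda^2/2}$. Take $\lambda=\sqrt{2\ln(2n)}$. □

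### 3.2 The Malicious Noise Model

The target is $\operatorname{sign}(u\cdot x)$. The distribution $\mathcal D$ is supported on $B_p(R)$ and is *$\xi$-good* for $u$, meaning that $|u\cdot x|\ge\xi>0$ on its support. Each call to the oracle draws an independent, correctly labeled example from $\mathcal D$. Independently, with probability $\eta$, an adversary replaces it by an arbitrary element of $B_p(R)\times\{-1,1\}$. We allow the adversary to see the entire sample before choosing the replacements, which covers both noise models of [13].

Put
$$\gamma=\frac{\xi}{4R\|u\|_q}.$$
After rescaling $x$ and $u$ we may assume that $R=\|u\|_q=1$. Uncorrupted examples then satisfy $y(u\cdot x)\ge4\gamma$, and Hölder's inequality gives $\gamma\le\frac14$.

### 3.3 The Weak Learning Algorithm

Given a distribution $\mathcal D'$ on $S$, the weak learner `WLA` of [13, 14] forms $z=\sum_j\mathcal D'(j)y_jx^j$. It returns $h(x)=v\cdot x$, where

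$$\|v\|_q=1\qquad\text{and}\qquad v\cdot z=\|z\|_p.$$

For finite $p$ this vector is $v_i=\operatorname{sign}(z_i)(|z_i|/\|z\|_p)^{p-1}$. For $p=\infty$ we take $v=\operatorname{sign}(z_i)e_i$ for an index $i$ maximizing $|z_i|$. By Hölder's inequality, $|h|\le1$ on $B_p(1)$. The next lemma and its proof are Servedio's, in normalized form.

**Lemma 4.** *Suppose that $L_\infty(\mathcal D')\le\frac1{\kappa m}$ and that $y_j(u\cdot x^j)\ge4\gamma$ for all but at most $\kappa\gamma m$ indices. Then* `WLA` *achieves advantage at least $\gamma$ under $\mathcal D'$.*

**Proof.** The exceptional indices have total probability at most $\gamma$, and each has $y_j(u\cdot x^j)\ge-1$. Hence

$$\|z\|_p\ge u\cdot z\ge4\gamma(1-\gamma)-\gamma\ge2\gamma.$$

In particular $z\ne0$, and $\sum_j\mathcal D'(j)y_jh(x^j)=v\cdot z=\|z\|_p\ge2\gamma$. □

### 3.4 The Learning Theorem

The learner draws $m$ examples and runs `SmoothBoost` with `WLA`, using the above $\gamma$ together with $\kappa=\epsilon/4$ and $\theta=\gamma/(2+\gamma)$. As in [13], a general margin bound takes us from the sample to the distribution. We use that of Koltchinskii and Panchenko [10], in the form given by [12, Theorem 5.8].

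**Theorem 2.** *Let $\mathcal F$ be a class of real-valued functions, let $\theta>0$, and let $\langle x^j,y_j\rangle$, $1\le j\le m$, be independent copies of a labeled example $\langle x,y\rangle$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\Pr[yf(x)\le0]\le\frac{|\{j:y_jf(x^j)\le\theta\}|}m+\frac2{\theta m}\,\mathbb E\sup_{f'\in\mathcal F}\sum_j\sigma_jf'(x^j)+\sqrt{\frac{\ln(1/\delta)}{2m}},$$

*where the expectation is over the sample and the signs.*

**Theorem 3.** *Let $2\le p\le\infty$ and $0<\epsilon,\delta<1$, and let $\mathcal D$ be a distribution on $B_p(R)$ that is $\xi$-good for $u$. Suppose that*

$$\eta\le\frac{\epsilon\xi}{32R\|u\|_q}\qquad\text{and}\qquad m\ge\frac{128\ln(2n)}{\epsilon^2\theta^2}+\Big(\frac8{\epsilon^2}+\frac{24}{\epsilon\gamma}\Big)\ln\frac2\delta.$$

*Then with probability at least $1-\delta$ the learner halts in fewer than $8/(\epsilon\gamma^2)$ stages, and its hypothesis has error at most $\epsilon$ under $\mathcal D$.*

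Thus $\tilde O\big((R\|u\|_q/(\xi\epsilon))^2\big)$ examples suffice, where, as in [13], factors logarithmic in $n$ and $1/\delta$ are suppressed.

**Proof.** Let $S^\circ$ be the sample before corruption. The number of replacements is binomial with mean at most $\kappa\gamma m/2$. By the Chernoff bound it exceeds $\kappa\gamma m$ with probability at most $e^{-\kappa\gamma m/6}\le\delta/2$.

Suppose that it does not. By Theorem 1(a) and Lemma 4, every weak hypothesis has advantage at least $\gamma$, so Theorem 1(c) gives the stage bound. The function $f$ is an average of weak hypotheses, so it lies in $\mathcal F=\{x\mapsto v\cdot x:\|v\|_q\le1\}$. By Theorem 1(b), it has margin at most $\theta$ on at most $\kappa m+\kappa\gamma m\le\epsilon m/2$ examples of $S^\circ$.

Now apply Theorem 2 to $S^\circ$ with confidence parameter $\delta/2$. The supremum equals $\|\sum_j\sigma_jx^j\|_p$, whose mean is bounded by Lemma 3. Outside a second event of probability at most $\delta/2$, the error is therefore at most

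$$\frac\epsilon2+\frac2\theta\sqrt{\frac{2\ln(2n)}m}+\sqrt{\frac{\ln(2/\delta)}{2m}}\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon.\qquad\square$$

## 4 Comparison with Projection Algorithms

Servedio asked whether the same smoothness can be had in $O(\log(1/\kappa)/\gamma^2)$ stages, and the projection algorithms of [1, 9] show that it can. This section, on which nothing above depends, derives that bound directly from (2).

We first allow any $\theta\in[0,\gamma]$. Put $\Delta=\gamma(3\gamma-2\theta)/4$. Splitting the exponent as $\frac{a-\theta}2=\frac{1+a}2+\frac{1-\theta}2-1$, and using Bernoulli's inequality and (1) as before, gives

$$
\begin{aligned}
\sum_j\mathcal D_t(j)\frac{w_{t+1}(j)}{w_t(j)}&\le\frac{\big(1-\frac\gamma2-\gamma^2\big)\big(1-\frac{\gamma(1-\theta)}2\big)}{1-\gamma}\\
&=1-\Delta-\frac{\gamma^2(\gamma-\theta+2\gamma\theta)}{4(1-\gamma)}\;\le\;1-\Delta.
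\end{aligned}\tag{3}
$$

With Lemma 1, this shows that `SmoothBoost` itself halts with $T<1/(\kappa\Delta)$ for every such $\theta$. At $\theta=0$ this is the bound $4/(3\kappa\gamma^2)$, which is mentioned in approximate form in [13].

Now change step 1 of Figure 1 to $M_t(j)=\min(1,c_tw_t(j))$, where $c_t>0$ is chosen so that $|M_t|=\kappa m$. Such a value exists by continuity. Stop after a fixed number $T$ of stages and form $f$ as before. Up to the choice of parameters, this is the rescale-and-cap rule of [1] in the lazy form of Bun, Carmosino and Sorrell [2]. Every $\mathcal D_t$ still satisfies $L_\infty(\mathcal D_t)\le\frac1{\kappa m}$.

**Theorem 4.** *If every $h_t$ has advantage at least $\gamma$ under $\mathcal D_t$ and $T>\ln(1/\kappa)/\Delta$, then the modified algorithm has $y_jf(x^j)\le\theta$ for fewer than $\kappa m$ indices.*

**Proof.** Let $\psi(w)=\int_0^wg$, which equals $w$ for $w\le1$ and $1+\ln w$ for $w\ge1$. Put

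$$F_t(c)=\sum_j\psi(cw_t(j))-\kappa m\ln c.$$

The function $cF_t'(c)=\sum_j\min(1,cw_t(j))-\kappa m$ is nondecreasing and vanishes at $c_t$, so $c_t$ minimizes $F_t$. By (2) and (3),

$$\min F_{t+1}\le F_{t+1}(c_t)\le F_t(c_t)-\kappa m\Delta.$$

Since $c_1=\kappa$, it follows that $\min F_{T+1}\le\kappa m(1+\ln(1/\kappa)-T\Delta)<\kappa m$.

If at least $\kappa m$ indices had $y_jf(x^j)\le\theta$, each of them would have $w_{T+1}(j)\ge1$. Then $F_{T+1}(c)\ge\kappa m(\psi(c)-\ln c)\ge\kappa m$ for every $c>0$, a contradiction. □

In particular, any $T>4\ln(1/\kappa)/\gamma^2$ suffices for margin $\theta=\gamma$.

## 5 Conclusions and Further Work

Once progress is measured in the uncapped weights, the cap adds only inequality (2) to the usual analysis of multiplicative updates. That inequality uses nothing about $g$ except monotonicity. It therefore applies to other rules of the form $M=wg(w)$ with $g$ nonincreasing, such as the logistic rule $M=w/(1+w)$. It would be interesting to know whether it also shortens the analysis of boosters which withhold examples from the weak learner, such as the Massart noise booster of [3].
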